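# Blind Spots of Frozen Monitors: How Many Features Does Adaptive Replanning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive replanning rules such as AdaReP keep a cached plan while execution stays close to it in a frozen feature space. Their regret analysis assumes a bi-Lipschitz feature map, which rules out dimension reduction. We determine how far this assumption can be relaxed, for stable planners, bounded model mismatch, and triggers that stay silent while the features agree. Let $k$ be the planning horizon, $L\ge2$ the dynamics sensitivity, and $m$ the number of features. For linear time-varying systems with additive mismatch and state dimension at least of order $\log k$, the best frozen monitor inflates the regret bound by $\exp\Theta(\sqrt{\log L\,\log k/m})$, up to powers of $L$. The lower bound covers all random feature maps that are nonexpansive in mean. Brownian random features match it, whereas Gaussian projections can lose a power of $k$. For nonlinear systems with action-dependent mismatch, high dimension and long episodes, every frozen monitor in this class can suffer regret exponential in $k$, at the same rate as no monitoring. Redrawing the features at each replan removes this failure.

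**Keywords:** Adaptive replanning · Model predictive control · Dynamic regret · Lower bounds · Dimension reduction

## 1 Introduction

Planning with a learned world model is expensive, so a controller benefits from executing a plan for as long as it remains valid. AdaReP, due to Cheng et al. [1], tests validity by comparing the observed and predicted states through a feature map $\phi$. In its image-space experiments, $\phi$ is a frozen visual encoder. The analysis in [1] shows why monitoring helps: the regret bound for a fixed schedule can grow exponentially with the reuse length, while the bound for a threshold rule involves only the one-step sensitivity.

To pass from feature distances to state distances, the appendix of [1] assumes that $\phi$ is bi-Lipschitz near the optimal trajectory. On a full-dimensional neighborhood, this requires as many features as state coordinates. It is natural to hope for much less. A trigger does not have to reconstruct the deviation. It only has to notice it once before it becomes large.

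We study the **number of monitored features** that this requires, and find two obstructions. First, visible errors are corrected quickly while invisible ones last until the plan expires, so rare blind spots can occupy most of an episode. Second, the state at a replan depends on what the monitor failed to see. A fixed plant can therefore find a blind spot and return to it indefinitely.

Under the assumptions of Section 3, we prove the following.

- **A lower bound for every frozen monitor.** A linear system with a constant model bias forces a regret factor $L^{-1}\exp(c\sqrt{\ln L\ln k/m})$, up to a constant, once the dimension is of order $\log k$. The bound applies to AdaReP with any fixed hyperparameters, for large $k$.
- **A closed-loop failure.** On nonlinear systems of dimension $O(mk^3)$, over sufficiently long episodes, the factor becomes $L^{(2-o(1))k}$.
- **A matching monitor.** Brownian features attain the first rate up to constants in the exponent and powers of $L$, with few false alarms. They can be frozen on linear systems, and they work on nonlinear systems if redrawn at each replan.

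In particular, on linear systems of dimension $n$ with fixed $L$, $\Theta(\min\{n,\log k\})$ frozen features are necessary and sufficient to keep the full-state guarantee.

## 2 Related Work

*Replanning and event-triggered control.* The bounds of [1] build on the perturbation analysis of Lin et al. [2,3]. Deviation-based updates go back to event-triggered control [4]. Antunes and Hespanha [5] prove limits on the advantage of event triggering over periodic control, and Musavi et al. [6] derive update schedules from regret bounds in time-varying MDPs. Recent work on re-screening [7] shows that isotropic triggers can fire much more often than directional ones in high dimension. Our question concerns the information lost by a task-independent feature map. We know of no earlier bound on the feature dimension needed for replanning.

*Dimension reduction and adaptive inputs.* Random projections preserve $N$ fixed points in $O(\log N)$ dimensions [8], and in fixed dimension the worst-case distortion is polynomial in $N$ [9]. They have also been used for sequential change detection [10]. The closest precedent for Theorem 2 is the attack of Hardt and Woodruff [11], which breaks linear sketches with polynomially many adaptive queries. Our construction needs exponentially long episodes, but it handles nonlinear maps, and the attacker is a fixed Lipschitz plant. Redrawing the features adapts the sketch-switching idea of [12]. The upper bound uses classical tools: Schoenberg's kernels [13], near-independence of Gaussian increments as in local nondeterminism [14], and chaining [15].

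## 3 Problem Setup

The state $x_t\in\mathbb R^n$ follows $x_{t+1}=g_t(x_t,u_t)$ for $T$ steps, and the planner uses a model $\hat g_t$. Stage and terminal costs are nonnegative and $\ell$-smooth. As in [1], $\mathrm{Regret}=\mathrm{cost}(\mathrm{ALG})-\mathrm{cost}(\mathsf{OPT})$, where $\mathsf{OPT}$ is the clairvoyant optimum. All vector norms are Euclidean.

Fix $C_0\ge1$ and $\rho\in(0,1)$. For $L\ge2$ and $\epsilon>0$, an **$(L,\epsilon)$-instance** satisfies three conditions.

- **(A1)** We have $\|g_t(x,u)-g_t(x',u')\|\le L(\|x-x'\|+\|u-u'\|)$ and $\|g_t-\hat g_t\|\le\epsilon$ everywhere.
- **(A2)** A plan consists of $k$ steps of the model rollout under $C_0L$-Lipschitz feedback laws $\kappa_t$. Any two such rollouts started at time $p$ satisfy $\|y_t-y'_t\|\le C_0\rho^{t-p}\|y_p-y'_p\|$ for all $t\ge p$.
- **(A3)** The rollout $(\bar x,\bar u)$ from $x_0$ stays within $C_0\epsilon$ of a clairvoyant optimum, in both state and action.

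Conditions (A2) and (A3) are perturbation bounds of the kind used in [2,3], for a planner with an exact terminal cost. An instance is **linear** if $g_t$ and $\kappa_t$ are affine and $g_t-\hat g_t$ is a vector $w_t$ independent of $(x,u)$.

A plan is made at time $0$. At time $t\ge1$, let $p<t$ be the last replanning time and $y_t$ the cached prediction of $x_t$; put $y_0=x_0$. The *age* at time $t$ is $t-p$. The true and monitored deviations are
$$\delta_t=x_t-y_t,\qquad d_t=\|\phi(x_t)-\phi(y_t)\|.$$
The trigger then keeps or replaces the plan, and it must replace it at age $k$. If $S$ is the set of replanning times, (A1) gives
$$\|\delta_{t+1}\|\le L\|\delta_t\|\,\mathbf 1\{t\notin S\}+\epsilon.\tag{1}$$

A **monitor** is a random map $\phi:\mathbb R^n\to\mathbb R^m$ with $\mathbb E\|\phi(x)-\phi(y)\|\le\|x-y\|$ for all $x,y$. After normalization, this includes every Lipschitz encoder. A **frozen** monitor is drawn once. The instance may depend on its law, but not on its realization.

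A trigger may use $\phi$, private randomness, and the states, actions and plans seen so far. It is **$(\epsilon,W)$-quiet** if it keeps an unexpired plan whenever all the features $\phi(x_s),\phi(y_s)$ with $\max\{0,t-W\}\le s\le t$ lie within $\epsilon$ of one another. Some such condition is needed to exclude replanning at every step.

The fixed-threshold controller $\mathsf{MPC}_{k,\epsilon'}$, which replans when $d_t>\epsilon'$, is $(\epsilon,0)$-quiet for $\epsilon'\ge\epsilon$. AdaReP uses the threshold $\epsilon_0\exp(-\alpha_\delta\bar d-\alpha_L\bar L)$. Here $\bar d$ and $\bar L$ average the last $W$ values of $d_s$ and of $\|\phi(x_{s+1})-\phi(x_s)\|/(\|u_s\|+\gamma)$. It is therefore $(\epsilon,W)$-quiet for the positive solution of
$$\epsilon=\epsilon_0\exp\big(-(\alpha_\delta+\alpha_L/\gamma)\epsilon\big).$$

We measure a monitor by the factor $\Gamma$ in the guarantee
$$\mathbb E\,\mathrm{Regret}=O\Big(\sqrt{\mathrm{cost}(\mathsf{OPT})\,\Gamma\epsilon^2T}+\Gamma\epsilon^2T\Big),\tag{2}$$
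whose hidden constant depends only on $C_0,\rho,\ell$. With $\phi$ the identity, $\mathsf{MPC}_{k,\epsilon}$ has $\Gamma=L^{O(1)}$. Replanning only at expiry has $\Gamma=L^{2k+O(1)}$. Both follow from (1) and Lemma 1, and they correspond to the two bounds in Theorem 1 of [1].

## 4 Replanning with Few Features

We state and interpret the results here. Appendix B contains the proofs.

### 4.1 Lower bounds for frozen monitors

In both lower bounds, the cost is squared distance to a goal, the planner solves the model problem exactly, and $\mathrm{cost}(\mathsf{OPT})=0$. Conditions (A2) and (A3) hold with $C_0=1$ and any $\rho$.

**Theorem 1 (Constant model bias).** *There is an absolute constant $c>0$ with the following property. Suppose $T\ge k$, $\sqrt k\ge6(2W+1+\ln k)$, and $\nu:=\min\{\ln k,\ n-W-2\}\ge0$. For every frozen monitor with $m$ features and every $(\epsilon,W)$-quiet trigger, some linear $(L,\epsilon)$-instance with constant $w_t$ has*
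$$\mathbb E\,\mathrm{Regret}\ \ge\ \frac cL\exp\Big(c\sqrt{\frac{\nu\ln L}{m}}\Big)\,\epsilon^2T.$$

A growing deviation passes through the scales $L,L^2,\dots,L^J$. At scale $L^j$, a fraction $L^{-O(mj)}$ of directions is invisible, so a fraction $L^{-O(mJ^2)}$ of plans escapes at every scale. Those plans last $k$ steps each. They dominate the episode as long as $mJ^2\ln L$ is a small multiple of $\ln k$.

When the mismatch depends on the action, an escaping direction can also be inherited by the next plan.

**Theorem 2 (Action-dependent mismatch).** *Let $\sqrt L\le\Lambda<L$. There is $C=C(L,\Lambda,W)$ such that the following holds whenever $2\le J\le k$, $n\ge CmJ^3$ and $T\ge\exp(CmJ^2)$. For every frozen monitor with $m$ features and every $(\epsilon,W)$-quiet trigger, some $(L,\epsilon)$-instance with time-invariant dynamics has*
$$\mathbb E\,\mathrm{Regret}\ \ge\ \frac{\Lambda^{2J}}{4L^4J}\,\epsilon^2T.$$

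Taking $J=k$ and $\Lambda$ close to $L$ recovers the exponential rate of replanning only at expiry. Taking $J$ to be a large constant shows that, for large $k$, a bounded $\Gamma$ requires $m=\Omega(\min\{n,\log T\})$. Thus, for guarantees over all nonlinear instances and all episode lengths, a frozen monitor can reduce the dimension by at most a constant factor.

### 4.2 Replanning with Brownian features

Theorem 1 suggests giving the monitor a nearly independent chance of detection at every scale. Put
$$\psi(r)=2\big(\sqrt{1+r^2}-1\big).$$
Since $s\mapsto\psi(\sqrt s)$ is a Bernstein function, Schoenberg's theorem [13] gives a centered Gaussian field $B$ on $\mathbb R^n$ with $\mathbb E(B(x)-B(y))^2=\psi(\|x-y\|)$. This is a smoothed version of Lévy's Brownian field. With independent copies $B_i$, define
$$\phi(x)=\frac{\epsilon}{\sqrt m}\big(B_1(x/\epsilon),\dots,B_m(x/\epsilon)\big).\tag{3}$$
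It is a monitor because $\psi(r)\le r^2$.

> **Algorithm 1: threshold replanning with Brownian features**
> 1. Draw $\phi$ from (3) and plan at time $0$.
> 2. Execute the next cached action, observe the state, and compute $d_t$.
> 3. If $d_t>\theta\epsilon$ or the plan has expired, replan. In the *redrawn* variant, also draw a fresh $\phi$.
> 4. Return to step 2.

A *false alarm* is a time with $d_t>\theta\epsilon$ although $\|\delta_t\|\le\epsilon$.

**Theorem 3 (Matching upper bound).** *There are $C=C(C_0,\rho)$ and $\theta=\theta(k,m,L,C_0,\rho)\ge1$ such that Algorithm 1 satisfies (2) with*
$$\Gamma=L^C\exp\Big(C\sqrt{\frac{\ln L\,\ln k}{m}}\Big),$$
*and has at most $T/k$ false alarms in expectation, in each of these cases:*

*(a) the monitor is frozen and the $(L,\epsilon)$-instance is linear;*

*(b) the monitor is redrawn and the $(L,\epsilon)$-instance is arbitrary.*

The factor $\Gamma$ is independent of $n$ and $T$. Every controller needs at least $T/k$ plans. Apart from false alarms, Algorithm 1 replans only when the full-state threshold rule would do so in the same situation.

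**Corollary 1.** *Fix $L$ and $W$. On linear instances, $\Theta(\min\{n,\log k\})$ frozen features are necessary and sufficient for an $(\epsilon,W)$-quiet trigger to satisfy (2) with $\Gamma=O(1)$.*

Necessity is Theorem 1. For sufficiency, use the identity map or Theorem 3(a).

For fixed $L$, even one Brownian feature gives $\Gamma=k^{o(1)}$. The usual random projection does not.

**Proposition 1 (Gaussian projections).** *Let $\phi(x)=\Pi x$, where $\Pi$ has independent $N(0,1/m)$ entries. Suppose $T\ge k$, $\sqrt k\ge6(1+\ln k)$ and $n\ge T+3$. On some linear $(L,\epsilon)$-instance, every $\mathsf{MPC}_{k,\epsilon'}$ with $\epsilon'\ge\epsilon$ has $\mathbb E\,\mathrm{Regret}\ge cL^{-2}k^{1/m}\epsilon^2T$, where $c>0$ is absolute.*

## 5 Conclusion

For quiet triggers on linear instances, the bi-Lipschitz monitor of [1] can be replaced by logarithmically many random features. The price of using fewer is determined up to constants in the exponent and powers of $L$. On nonlinear instances, the closed loop can defeat any frozen monitor of sufficiently small dimension, and redrawing the features restores the guarantee.

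These are worst-case statements, and they make no claim about a particular encoder on a particular task. We do not know whether the episode length in Theorem 2 is optimal.

## A Overview

Lemma 1 reduces regret to accumulated deviation. Lemma 2 finds invisible directions for an arbitrary monitor and underlies Theorems 1 and 2. Lemma 3 bounds the probability that Brownian features miss a fixed trajectory. Lemma 4 controls the dependence of the actual trajectory on a frozen monitor. Together, Lemmas 1, 3 and 4 give Theorem 3.

## B Detailed Theoretical Results

### B.1 Assumptions and notation

By rescaling, we take $\epsilon=1$. We use two standard facts.

- **Nearly equilateral sets** ([8], applied to a simplex). For every $\beta>1$ and $q\ge2$, there are $q$ points in dimension at most $C_\beta\ln q$ with all pairwise distances in $[1,\beta]$.
- **Kirszbraun's theorem** [16]. A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

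**Lemma 1 (Regret from deviations).** *If $\mathbb E\sum_{t\le T}\|\delta_t\|^2\le DT$ with $D\ge1$, then (2) holds with $\Gamma=L^2D$.*

*Proof.* Extend each plan to time $T$ using the laws $\kappa_t$. The plan made at time $r$ differs from its predecessor by $\delta_r$ at that time. Telescoping and (A2) show that the nominal state at time $t$, both before and after the decision, is within $C_0\sum_{r\le t}\rho^{t-r}\|\delta_r\|$ of $\bar x_t$. Young's convolution inequality, the Lipschitz bound on $\kappa_t$, and (A3) give
$$X:=\sum_t\big(\|x_t-x_t^*\|^2+\|u_t-u_t^*\|^2\big)\le CL^2\Big(T+\sum_t\|\delta_t\|^2\Big).$$
A nonnegative $\ell$-smooth function satisfies $\|\nabla f\|^2\le2\ell f$. Smoothness and Cauchy–Schwarz therefore give $\mathrm{Regret}\le\sqrt{2\ell\,\mathrm{cost}(\mathsf{OPT})X}+\ell X/2$. Take expectations and apply Jensen's inequality. ∎

### B.2 Lower bounds

Let $Q_1,\dots,Q_J$ be finite sets in mutually orthogonal subspaces. Draw $a_j\in Q_j$ uniformly, independently of one another and of $\phi$, and put $o=\sum_ja_j$. Call a vector $v$ **hidden** if
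$$\|\phi(o+v)-\phi(o)\|\le\tfrac12.$$
A quiet trigger keeps an unexpired plan whenever every state and prediction in its window has the form $o+v$ with $v$ hidden.

**Lemma 2 (Hidden directions).** *Let $\mu_j=L^{-14mj}$. Suppose $\operatorname{diam}Q_j\le L^j$ and $|Q_j|\ge1/\mu_j$. With probability at least $3/4$, for every $j$ there are at least $\mu_j|Q_j|$ points $b\in Q_j\setminus\{a_j\}$ with $b-a_j$ hidden.*

*Proof.* Fix $j$, put $\eta=2^{-j-2}$, and condition on the $a_i$ with $i\ne j$. The map $f(b)=\phi(b+\sum_{i\ne j}a_i)$ is independent of $a_j$. Fix $b_0\in Q_j$. By Markov's inequality, $f(a_j)$ lies in the ball of radius $2L^j/\eta$ about $f(b_0)$, except with probability $\eta/2$.

By the volumetric covering bound, this ball splits into $N\le(17L^j/\eta)^m$ cells of diameter at most $1/2$. Call a cell light if it contains the images of fewer than $\eta|Q_j|/(2N)$ points of $Q_j$. Given $f$, the probability that $f(a_j)$ lies in a light cell is at most $\eta/2$. Moreover,
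$$4N/\eta\le2^{j+4}(68\cdot2^jL^j)^m\le L^{14mj}.$$
So, except with probability $\eta$, the cell of $f(a_j)$ contains the images of at least $2\mu_j|Q_j|\ge\mu_j|Q_j|+1$ points. The failure probabilities sum to at most $1/4$. ∎

**Proof of Theorem 1.** We draw a random instance independently of $\phi$ and bound its expected regret. Some fixed instance then satisfies the same bound.

*Directions.* Put $\Lambda=3L/4$, $r_j=\Lambda^j/24$, $\omega=W+1$, and
$$J=\big\lfloor c_1\sqrt{\nu/(m\ln L)}\big\rfloor.$$
Choose $Q_j$ of size $\lceil1/\mu_j\rceil$ with pairwise distances in $[r_j,1.1r_j]$. These sets need $O(mJ^2\ln L)$ dimensions in total. For a small absolute constant $c_1$, they fit in dimension $\nu$, we have $J\le\ln k$, and
$$\mu:=\prod_{j=1}^J\mu_j\ge L^{-14mJ^2}\ge k^{-1/2}.$$

Use $W+2$ further dimensions for orthogonal vectors $V_0,\dots,V_\omega$ with $\|V_i\|=r_{i-\omega}$. For every integer $p$, draw independent uniform labels $b_j^p\in Q_j\setminus\{a_j\}$. With $I=\omega+J$, set
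$$V_i^p=V_i\ \ (i\le\omega),\qquad V_{\omega+j}^p=b_j^p-a_j\ \ (1\le j\le J),\qquad V_i^p=V_I^p\ \ (i>I).$$
The vectors with indices $i=0,\dots,I$ lie in mutually orthogonal subspaces that do not depend on $p$. Let $P$ project onto the last of these, and define
$$A_t=P+\sum_{i=0}^{I-1}\frac{V_{i+1}^{t-i}\,(V_i^{t-i})^\top}{\|V_i^{t-i}\|^2}.$$
Then $A_{p+i}V_i^p=V_{i+1}^p$ for all $i\ge0$. Orthogonality gives $\|A_t\|^2\le(1.1\Lambda)^2+1\le L^2$.

*Instance.* Let the goal and the initial state be $x^\circ=o+V_0$. All stage and terminal costs are $\|x-x^\circ\|^2$, and
$$\hat g_t(x,u)=x^\circ+A_t(x-x^\circ)+u,\qquad g_t=\hat g_t+w,\qquad w=V_1-V_0.$$
The optimal plan uses $\kappa_t(x)=-A_t(x-x^\circ)$ and predicts arrival at $x^\circ$ in one step. The clairvoyant controller plays $-w$ and pays nothing. Thus (A1)–(A3) hold. By induction, the plan made at time $p$ has, at every age $i\ge1$,
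$$y_{p+i}=o+V_0,\qquad x_{p+i}=o+V_i^p.\tag{4}$$
Every time of age at least $I$ therefore costs at least $r_J^2$.

*A good event.* By Markov's inequality, some vector among $V_0,\dots,V_\omega$ fails to be hidden with probability at most $2\sum_{i\le\omega}\|V_i\|\le1/4$. So, with probability at least $1/2$, all of them are hidden and the conclusion of Lemma 2 holds. Condition on such $\phi$ and $o$.

*Few plans mature.* Call a plan *mature* if it is kept at age $\omega$, and let $N$ count the mature plans. The labels $b_j^p$ do not enter $A_t$ for $t<p+\omega$. They are therefore independent of the event that a plan is made at $p$ and matures. With probability at least $\mu$, they make every $V_i^p$ hidden.

By (4) and quietness, a mature plan with all vectors hidden lasts until it expires or the episode ends. There are at most $\lceil T/k\rceil\le2T/k$ such plans. Hence $\mathbb EN\le2T/(k\mu)\le2T/\sqrt k$.

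*Most times are costly.* Let $t_0$ be $0$ or a time at which a mature plan is replaced. Until another plan matures, all later times have age at most $\omega$, so their offsets from $o$ are hidden. During this period, quietness forbids replanning after time $t_0+W$. The next mature plan therefore starts by time $t_0+W$, unless the episode ends before it can mature.

It follows that at most $(N+1)(W+I)$ times in $[1,T]$ have age below $I$. In expectation, this is at most
$$3T(2W+1+J)/\sqrt k\le T/2.$$
Removing the conditioning gives $\mathbb E\,\mathrm{Regret}\ge r_J^2T/4$. Finally, $\Lambda^2\ge L$, so
$$576\,r_J^2\ge L^J\ge L^{-1}\exp\big(c_1\sqrt{\nu\ln L/m}\big).\qquad∎$$

**Proof of Proposition 1.** Take $W=0$, $\omega=1$ and $J=\lfloor\ln k/(2m\ln L)\rfloor$. If $J=0$, then $k^{1/m}<L^2$ and the preceding construction with $J=0$ suffices.

Otherwise, take orthogonal $V_0,V_1$ with $\|V_i\|=L^{i-1}/24$, and further orthonormal vectors $E_{-1},\dots,E_{T-1}$. Let $A_t$ send $V_0$ to $V_1$ and $V_1$ to $(L/24)E_{t-1}$. Let it multiply $E_p$ by $0$ if $t-p<2$, by $L$ if $2\le t-p\le J$, and by $1$ if $t-p>J$, and let it vanish on the remaining directions. Then $\|A_t\|\le L$.

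Define the instance as before, with $o=0$. Equation (4) holds with $V_i^p=L^{\min\{i-1,J\}}E_p/24$ for $i\ge2$. These vectors are all hidden if $\|\Pi E_p\|\le12L^{-J}$. For a standard normal $Z$, this event has probability at least
$$\Pr(|Z|\le12L^{-J})^m\ge L^{-Jm}\ge k^{-1/2}.$$
The vector $\Pi E_p$ is independent of $\Pi V_0$, $\Pi V_1$ and all decisions through time $p+1$. Conditional on $V_0,V_1$ being hidden, the counting argument above therefore applies unchanged. It gives $\mathbb E\,\mathrm{Regret}\ge cL^{2J}T\ge cL^{-2}k^{1/m}T$. ∎

**Proof of Theorem 2.** Again we use a random instance. Put
$$\beta=L/\Lambda\le\Lambda,\qquad r_j=\Lambda^j/L,\qquad \mu=L^{-15mJ^2},\qquad M=(W+1)\big\lceil2\mu^{-(W+1)}\big\rceil.$$
Choose $Q_j$ of size $\lceil2M/\mu_j\rceil$ with pairwise distances in $[r_j,\beta r_j]$. For a suitable $C(L,\Lambda,W)$, these sets fit in dimension $CmJ^3$, and $T\ge2(M+1)J$.

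*Candidates.* Independently for each $j$, draw a uniform injection $b_j:\{1,\dots,M\}\to Q_j\setminus\{a_j\}$. Put $V_j(c)=b_j(c)-a_j$. Call the candidate $c$ hidden if $V_1(c),\dots,V_J(c)$ are all hidden.

On the event of Lemma 2, each candidate is hidden with probability at least $\prod_j(\mu_j/2)\ge\mu$, conditional on all earlier candidates. Split the candidates into consecutive groups of size $W+1$. The probability that no group is entirely hidden is at most $e^{-2}$. So, with overall probability at least $1/2$, there is $c^*\ge W+1$ such that $c^*-W,\dots,c^*$ are hidden.

*Dynamics.* Define $G(0)=w(0)=0$ and
$$G(V_j(c))=V_{\min\{j+1,J\}}(c),\qquad
w(-V_j(c))=\begin{cases}V_1(c+1),&2\le j<J,\\ V_1(c),&j=J,\end{cases}$$
where $M+1$ is read as $1$. We check that $G$ is $L$-Lipschitz on these points.

- Two distinct points of level $j$, or one such point and $0$, are at least $r_j$ apart. Their images are at most $\beta\Lambda r_j=Lr_j$ apart.
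- Points of levels $J-1$ and $J$ are at least $r_J$ apart. Their images are at most $\beta r_J$ apart.
- Every other pair is orthogonal and has orthogonal images, and each norm grows by at most $L$.

The points in the domain of $w$ are at least $r_2$ apart, and its image has diameter at most $\beta r_1=1\le r_2$. So $w$ is $1$-Lipschitz and bounded by $1$. Extend both maps by Kirszbraun's theorem, and compose $w$ with the projection onto the unit ball. Set
$$\hat g(x,u)=o+G(x-o)+u,\qquad g(x,u)=\hat g(x,u)+w(u).$$
Start from $x_0=o+V_J(1)$, and charge $\|x_t-o\|^2$ at each time $t\ge1$.

The optimal plan uses $\kappa(x)=-G(x-o)$, and (A1) and (A2) hold. By Brouwer's theorem, the equation $u=-V_J(1)-w(u)$ has a solution, which lies within $1$ of $\kappa(x_0)$. Playing it and then playing $0$ costs nothing. This proves (A3) and $\mathrm{cost}(\mathsf{OPT})=0$.

*The closed loop.* Each plan follows a candidate $c$: at age $i\ge1$, the prediction is $o$ and the state is $o+V_{\min\{i,J\}}(c)$. The first plan follows candidate $1$. If a plan is replaced at age at most $J-2$, the next one follows $c+1$. Otherwise, the next one follows $c$ again.

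Suppose $c^*$ exists. The candidate index rises by at most one per step. Whenever it equals $c^*$, the trigger's entire window therefore consists of hidden candidates. The plan is kept until age $k\ge J$, and the next plan also follows $c^*$. Thus the index never passes $c^*$, and at most $M$ plans are replaced before age $J-1$.

These plans occupy at most $(M+1)J\le T/2$ steps, even after adding the final plan if it does not reach age $J-1$. Every other plan spends at least a fraction $1/J$ of its steps at distance at least $r_{J-1}$ from $o$. Hence
$$\mathbb E\,\mathrm{Regret}\ge\frac{r_{J-1}^2T}{4J}\ge\frac{\Lambda^{2J}T}{4L^4J}.\qquad∎$$

### B.3 Upper bound

From now on, $\phi$ is the monitor (3), and $K=81(L+1)\le L^8$. For a threshold $\theta\ge4$, put $R_J=2e(\theta+1)^2K^J$.

**Lemma 3 (Detection along a fixed path).**

*(i) Let $(x_i,y_i)_{i=1}^I$ be deterministic pairs whose distances satisfy $\lambda_1\le1$, $\lambda_{i+1}\le L\lambda_i+1$ and $\lambda_I\ge R_J$. Then*
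$$\Pr\big(\|\phi(x_i)-\phi(y_i)\|\le\theta+1\text{ for all }i\big)\le K^{-mJ^2/4}.$$

*(ii) If $\|x-y\|\le1$, then $\Pr(\|\phi(x)-\phi(y)\|>\theta-1)\le e^{-m\theta^2/8}$.*

*Proof.* (i) For $j=1,\dots,J$, select the first pair at distance at least $R_j$, and call its distance $s_j$. Then $R_j\le s_j\le(L+1)R_j$, so $s_{j+1}\ge81s_j$. Let $X_j$ be the increment of $B$ over this pair. Its variance is $\psi(s_j)\ge s_j$, because $s_j\ge2$.

The covariance of the increments over $(x,y)$ and $(x',y')$ is
$$\tfrac12\big[\psi(\|x-y'\|)-\psi(\|x-x'\|)+\psi(\|y-x'\|)-\psi(\|y-y'\|)\big].$$
Since $\psi$ is $2$-Lipschitz, this is at most $2\|x'-y'\|$ in absolute value. Hence $|\operatorname{corr}(X_i,X_j)|\le2\cdot9^{-|i-j|}$. The off-diagonal absolute row sums of the correlation matrix are at most $1/2$, so its eigenvalues are at least $1/2$.

The joint density of the $J$ selected increments of $\phi$ is therefore at most $\prod_j(\pi s_j/m)^{-m/2}$. A ball of radius $\theta+1$ in $\mathbb R^m$ has volume at most $(2\pi e(\theta+1)^2/m)^{m/2}$. The probability is thus at most
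$$\prod_{j=1}^J\Big(\frac{2e(\theta+1)^2}{s_j}\Big)^{m/2}\le\prod_{j=1}^JK^{-jm/2}\le K^{-mJ^2/4}.$$

(ii) The norm is stochastically dominated by $\|Z\|/\sqrt m$ for $Z\sim N(0,I_m)$. Gaussian concentration gives the bound $e^{-m(\theta-2)^2/2}\le e^{-m\theta^2/8}$. ∎

For a frozen monitor, the actual path depends on $\phi$ through earlier replans, so Lemma 3 does not apply to it directly. We compare it with a small family of deterministic paths.

Fix a linear instance and a time $t\ge1$. Each feasible set $S\subseteq\{0,\dots,t-1\}$ of replanning times determines deterministic vectors $x_s^S,y_s^S,\delta_s^S$ for $s\le t$. Write $\Delta_s^S=\phi(x_s^S)-\phi(y_s^S)$ and
$$\mathcal S(t,R)=\big\{S:\ \|\delta_s^S\|\le R(1+t-s)\text{ for all }s\le t\big\}.$$

**Lemma 4 (Few effective histories).** *There is $C_1=C_1(C_0,\rho)\ge1$ such that, for each $R\ge2$, some deterministic family $\mathcal N\subseteq\mathcal S(t,R)$ of size at most $(kR)^{C_1}$ has the following property with probability at least $1-(kR)^{-3}$. For every $S\in\mathcal S(t,R)$, some $S'\in\mathcal N$ has the same last element $p$ and satisfies*
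$$\delta_s^{S'}=\delta_s^S,\qquad\|\Delta_s^{S'}-\Delta_s^S\|\le1\qquad(p<s\le t).$$

*Proof.* By linearity, $\delta_s^S$ depends only on the last element of $S$ before $s$. Also,
$$y_s^S=\bar x_s+\sum_{r\in S,\ r<s}\Phi_{s,r}\,\delta_r^S,\qquad\|\Phi_{s,r}\|\le C_0\rho^{s-r},$$
where $\Phi_{s,r}$ is the transition matrix of the model under the laws $\kappa_t$.

Let $p=\max S$. Define the *$h$-type* of $S$ as the set $S\cap[p-h,p]$ together with the preceding element of $S$, if there is one. Since plans last at most $k$ steps, there are at most $2k^22^h$ such types. The $(h+1)$-type determines the $h$-type, and for $h\ge t$ the $h$-type determines $S$.

If $S,S'\in\mathcal S(t,R)$ have the same $h$-type, their deviations agree from time $p-h$ through time $t$. For $p<s\le t$, it follows that
$$\|x_s^S-x_s^{S'}\|=\|y_s^S-y_s^{S'}\|\le2C_0R\sum_{i>h}\rho^i(1+k+i)\le CkR\rho^{h/2}.$$
So $\Delta_s^S-\Delta_s^{S'}$ is a centered Gaussian vector with root mean square norm at most $2CkR\rho^{h/2}$. Fix $q\ge2$ with $\rho^{q/4}\le1/4$. Gaussian moment bounds and Markov's inequality give
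$$\Pr\big(\|\Delta_s^S-\Delta_s^{S'}\|>\rho^{h/4}\big)\le C'(kR)^q4^{-h}.\tag{5}$$

For every $h$, choose a representative of each $h$-type occurring in $\mathcal S(t,R)$. Apply (5) to each representative of an $(h+1)$-type and the representative of its $h$-type, for all $s\in(p,t]$ and all $h\ge h_0$. The total failure probability is at most $C''k^3(kR)^q2^{-h_0}$.

Choose $h_0=O(\ln(kR))$ so that this probability is at most $(kR)^{-3}$ and $\sum_{h\ge h_0}\rho^{h/4}\le1$. Let $\mathcal N$ consist of the representatives of the $h_0$-types. Summing the differences along the chain of representatives that ends at $S$ proves the claim. ∎

**Proof of Theorem 3.** Set
$$C_2=32(C_1+3),\qquad J_0=\Big\lceil C_2\Big(1+\sqrt{\frac{\ln k}{m\ln K}}\Big)\Big\rceil,\qquad\theta=J_0\sqrt{\ln K},\qquad R_*=R_{J_0+1}.$$
For $J\ge J_0$, we have $R_{J+2}\le8eJ^2(\ln K)K^{J+2}\le K^{3J}$. Moreover, $mJ^2\ln K$ is at least both $C_2^2\ln k$ and $C_2J\ln K$. Thus $\ln(kR_{J+2})\le(4/C_2)\,mJ^2\ln K$, which gives
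$$K^{-mJ^2/8}\le(kR_{J+2})^{-C_1-3}\qquad(J\ge J_0).\tag{6}$$
Note also that $e^{-m\theta^2/8}=K^{-mJ_0^2/8}$.

In both cases, we will show that $\mathbb E\sum_t\|\delta_t\|^2\le(R_*^2+1)T$. Since $R_*^2\le K^{6J_0}$ and $K\le L^8$, Lemma 1 then gives the stated $\Gamma$.

*(a) Deviations.* Put
$$Z_t=\max_{s\le t}\frac{\|\delta_s\|}{1+t-s},$$
and call $t$ a *record* if $Z_t=\|\delta_t\|$. Suppose $t$ is a record and $R_{J+1}<\|\delta_t\|\le R_{J+2}$, where $J\ge J_0$. Then the realized schedule before $t$ belongs to $\mathcal S(t,R_{J+2})$. By (1), its last element $p$ is less than $t-1$, and $\|\delta_{t-1}\|\ge R_J$. The plan was kept, so $d_s\le\theta$ for $p<s<t$.

Outside the exceptional event of Lemma 4, some member of $\mathcal N$ therefore realizes the event of Lemma 3(i). A union bound and (6) give
$$\Pr\big(t\text{ is a record},\ R_{J+1}<\|\delta_t\|\le R_{J+2}\big)\le2(kR_{J+2})^{-3}.$$

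Any $s$ attaining the maximum in $Z_t$ is a record, because $1+t-s'\le(1+t-s)(1+s-s')$ for $s'\le s$. Using $\sum_{i\ge1}i^{-2}<2$, we obtain
$$\mathbb E\sum_tZ_t^2\,\mathbf 1\{Z_t>R_*\}\le2\,\mathbb E\!\!\sum_{s\text{ record}}\!\!\|\delta_s\|^2\,\mathbf 1\{\|\delta_s\|>R_*\}\le\frac{4T}{k^3}\sum_{J\ge J_0}\frac1{R_{J+2}}\le\frac T{4k}.\tag{7}$$
Since $\|\delta_t\|\le Z_t$, the deviation bound follows.

*(a) False alarms.* By (7), the expected number of times with $Z_t>R_*$ is at most $T/(4k)$. At any other time, the schedule belongs to $\mathcal S(t,R)$ with $R=R_{J_0+2}$. By Lemma 4, Lemma 3(ii) and (6), the probability that $Z_t\le R_*$ and $t$ is a false alarm is at most
$$(kR)^{-3}+(kR)^{C_1}e^{-m\theta^2/8}\le2(kR)^{-3}\le\frac1{4k}.$$
Summing over $t$ proves the claim.

*(b)* Condition on the history through a replan at time $p$. The open-loop continuation of that plan is then deterministic, it satisfies (1), and its monitor is fresh. Lemma 3 therefore applies directly. For a given $t$, there are at most $k$ possible values of $p$. By (6), for $J\ge J_0$,
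$$\Pr(\|\delta_t\|>R_{J+1})\le kK^{-mJ^2/4}\le(kR_{J+2})^{-3}.$$
Hence
$$\mathbb E\|\delta_t\|^2\le R_*^2+\sum_{J\ge J_0}R_{J+2}^2(kR_{J+2})^{-3}\le R_*^2+1.$$
In the same way, a false alarm at time $t$ has probability at most $ke^{-m\theta^2/8}\le1/k$. ∎
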